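# Hardness of Computing Limiting Ratings under Assimilate-Contrast Effects in Online Rating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under rating recency, each user reacts to the average of the $n$ latest ratings. Xie *et al.* characterized the long-run aggregate rating by a linear system with $M^n$ unknowns, where $M$ is the number of rating levels. We ask whether this characterization can be made efficient when the response to the average is an arbitrary table of $O(n)$ probabilities. For $M=2$, a known product formula does so. For every fixed $M\ge3$, we prove that approximating the limit within a suitable constant is PSPACE-complete, even when every rating has probability bounded below by a constant at every step. On a five-star scale, it is PSPACE-hard to tell a limit of at most 1.01 from a limit of at least 4.99. With a smaller constant gap, hardness persists when only an arbitrarily small fixed fraction of users is influenced. Unconditionally, every algorithm needs $n^{\Omega(1)}$ memory. These are worst-case bounds: the hard responses oscillate rapidly and the windows are very long.

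**Index Terms**—Online rating system, assimilate-contrast effects, rating recency, stationary distribution, PSPACE-completeness

## 1 INTRODUCTION

The ratings that a platform displays influence the ratings that it receives. Users move toward a displayed score in some situations and away from it in others, which is known as the assimilate-contrast effect [2]. An operator would therefore like to predict, from a model of user behavior, the score at which an item will settle.

Xie *et al.* [1] developed such a model. For users who read the $n$ latest ratings, their Theorems 3–5 express the limiting score through the stationary distribution of a Markov chain on $M^n$ states. They offer the stationary equations as a way to compute the limit analytically. Their experiments, however, use $M=5$ and $n$ between 20 and 80, which gives at least $5^{20}$ unknowns.

There is reason to hope for much better. A user who takes a simple average sees one of only $O(n)$ values. The ratings are also noisy, which might be expected to erase any information held in their order. For binary ratings the hope is justified, because the stationary distribution has a product form [3]. This leaves two questions: *(1) Can the limit be computed efficiently on a scale with more than two levels? (2) If not, do constant noise, weak influence or coarse approximation help?*

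We answer both negatively, unless P = PSPACE. There are three challenges. *How can information be read from a window when only its sum is visible? How can it survive constant noise? How can a computation determine the stationary distribution, which ignores the initial state?* Our contributions are:

- We prove that approximating the limiting opinion of an arbitrary response table is PSPACE-complete for every fixed $M\ge3$, with constant noise and a constant gap. Together with [3], this identifies the number of levels at which the problem becomes hard.
- We show that a third level lets the frequency of even ratings carry a signal without changing the mean. The parity of the sum recovers this signal one window later. We use it to simulate a shift register reliably.
- We control the chain from every initial window, so that the outcome of the computation determines where almost all stationary mass lies.

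Section 2 presents the model and Section 3 the results. Section 4 constructs the hard instances. Section 5 discusses related work and Section 6 concludes. All proofs are in the supplement that follows the references.

## 2 ONLINE RATING MODEL

We first recall the recency model of [1], and then describe it by a finite table.

### 2.1 Rating Recency

An item receives ratings $R_1,R_2,\ldots$ in $\mathcal M=\{1,\ldots,M\}$. Let $S_k=R_{k-n+1}+\cdots+R_k$. The next user forms the initial opinion $\Gamma=S_k/n$, which is Eq. (6) of [1] with equal weights.

Users are drawn independently. A user with intrinsic rating $r$ and strength $s_u\in[0,1]$ reports $r$ plus a random bias. The law of the bias depends on $(s_u,\Gamma,r)$, and its mean is $s_u\Theta(\Gamma-r)$. As in [1], the assimilate-contrast function $\Theta$ is an arbitrary continuous function. We take strengths that do not vary over time.

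### 2.2 Response Tables

Averaging over users, $R_{k+1}$ has a distribution $\boldsymbol F(S_k)$ that depends only on $S_k$. We call $\boldsymbol F(n),\ldots,\boldsymbol F(Mn)$ the *response table*. We require its entries to be positive, which is the population-level form of the full-support condition in [1].

The window is then an ergodic Markov chain on $\mathcal M^n$. The empirical distribution of all ratings converges almost surely to
$$\boldsymbol h_\infty=\mathbb E[\boldsymbol F(S)],\tag{1}$$
where $S$ is the stationary window sum. The limiting score is $A(\boldsymbol h_\infty)$, where $A(\boldsymbol h)=\sum_m mh_m$.

Every positive table arises from the model. Suppose $\boldsymbol F(S)\ge(1-s)\boldsymbol p$ for all $S$, where $\boldsymbol p$ is a distribution and $0<s<1$. Let a fraction $1-s$ of users have strength zero and report intrinsic ratings distributed as $\boldsymbol p$. Let the others have intrinsic rating 2 and strength 1, and rate according to $(\boldsymbol F(S)-(1-s)\boldsymbol p)/s$. Define $\Theta(S/n-2)$ as their mean bias and interpolate linearly. In this realization only a fraction $s$ of the users is influenced.

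## 3 THEORETICAL ANALYSIS

We first recall the binary case, and then state the lower bound.

### 3.1 Two Rating Levels

**Proposition 1** (Pinsky [3])**.** *Let $M=2$, and let $\varphi_j\in(0,1)$ be the probability of a high rating when the window contains $j$ high ratings. Put $w_j=\prod_{i=0}^{j-1}\varphi_i/(1-\varphi_{i+1})$. Then*
$$A(\boldsymbol h_\infty)=1+\frac{\sum_j\binom nj w_j\,j/n}{\sum_j\binom nj w_j}.$$

**Remark:** The $2^n$ stationary equations collapse to $O(n)$ arithmetic operations. Pinsky states the formula for increasing $\varphi_j$, but its proof does not use monotonicity.

### 3.2 Three or More Rating Levels

**Theorem 1.** *Fix $M\ge3$. Fix distributions $\boldsymbol p,\boldsymbol q$ on $\mathcal M$ with positive rational entries, the same total mass on even levels, and $A(\boldsymbol p)<A(\boldsymbol q)$. Fix $0<\gamma<\|\boldsymbol p-\boldsymbol q\|_1/2$. The following promise problem is PSPACE-complete under logarithmic-space reductions.*

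*The input is a rational response table in which every $\boldsymbol F(S)$ is positive and within $\ell_1$-distance $\gamma$ of the segment joining $\boldsymbol p$ and $\boldsymbol q$. The task is to distinguish $\|\boldsymbol h_\infty-\boldsymbol q\|_1\le\gamma$ from $\|\boldsymbol h_\infty-\boldsymbol p\|_1\le\gamma$.*

**Remark:** For small $\gamma$, all probabilities in these tables are bounded below by a constant independent of $n$. Suitable pairs $\boldsymbol p,\boldsymbol q$ exist exactly when $M\ge3$.

**Corollary 1.** *The following hold for tables whose entries are bounded below by a suitable positive constant.*

1. *For fixed odd $M\ge3$ and fixed $0<\xi<1$, distinguishing $A(\boldsymbol h_\infty)\le1+\xi$ from $A(\boldsymbol h_\infty)\ge M-\xi$ is PSPACE-hard.*
2. *For fixed $M\ge3$ and fixed rational $0<s<1$, approximating $A(\boldsymbol h_\infty)$ within $s/(5M)$ is PSPACE-hard, even if only a fraction $s$ of users is influenced.*
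3. *For each of these problems there is $c>0$ such that no deterministic algorithm solves it in work space $O(n^c)$.*

**Remark:** Unless P = PSPACE, no polynomial-time method on a five-star scale improves by a constant on the worst-case error of always answering "three stars". An efficient version of Theorem 5 of [1] must therefore restrict the response. Our tables depend on the parity of $S$, and $n$ is a very large fixed power of the input length. We make no hardness claim for slowly varying responses or for any particular small $n$.

## 4 CONSTRUCTION OF HARD INSTANCES

We first describe the machine to be simulated and the response table. We then derive a delay equation for the moving average, show that it runs the machine, and pass to the stationary distribution.

Fix $M,\boldsymbol p,\boldsymbol q,\gamma$ and a small constant $\delta\in(0,1)$. Asymptotic notation refers to growing input length, and its constants may depend on these quantities.

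### 4.1 A Shift Register

A rule $\phi:\{1,\ldots,B-1\}^2\to\{1,\ldots,B-1\}$ defines the map
$$\Phi(v_0,\ldots,v_N)=(v_1,\ldots,v_N,\phi(v_0,v_N)).$$
Write $\boldsymbol 1=(1,\ldots,1)$ and $\boldsymbol v^*=(B-1,\ldots,B-1)$.

**Lemma 1.** *For every language in PSPACE, an input can be converted in logarithmic space to $(N,B,\phi)$ with the following properties. The numbers $N,B$ are polynomially bounded, and $N$ is at least the input length. For a yes-input, every orbit of $\Phi$ reaches $\boldsymbol v^*$. For a no-input, the orbit of $\boldsymbol 1$ does not.*

By padding, we assume that $N$ is large and divisible by 60.

### 4.2 The Response Table

Table 1 lists the parameters. Each is polynomially large or polynomially small in $N$.

**TABLE 1: Parameters of the construction.**

| Role | Parameters |
|---|---|
| Layout in time | $\ell=(NB)^{-5}$, $\ \Delta=1/(10N)$ |
| Encoding | $P=\ell^{-5}$, $\ \beta=\ell^7$ |
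| Tolerances | $\eta=\ell^{14}$, $\ \alpha=\eta^8$, $\ \tau=\alpha/30$, $\ \epsilon=\alpha^4$ |
| Amplitudes | $K=\alpha^{-2}$, $\ G=K\ell^{-9}$, $\ H=100G$ |
| Parity signal | $\nu=K^{-10}$, $\ \kappa=\nu^2$ |
| Scaling | $\lambda=\kappa^{12}$, $\ n=\lambda^{-4}$, $\ V=n\lambda^2$ |
| Drift toward $\boldsymbol q$ | $\theta=\eta^3\lambda$, $\ \Lambda=(A(\boldsymbol q)-A(\boldsymbol p))/\lambda$ |

**Encoding.** For $0\le r\le N$, define
$$I_r=0.6+r\Delta+20(r+1)\ell\,[-1,1],\qquad x_r^\pm=0.6+r\Delta\pm(20r+10)\ell .$$
Set $c_r^-=1$ for all $r$. Set $c_0^+=B-1$, $c_N^+=B^2-1$, and $c_r^+=B^3-1$ otherwise. Let $d^*=(P+B-1)\sum_{r,\pm}c_r^\pm$, so that $\ell^2\le\beta d^*\le\ell$.

For an integer $d$, write $d\bmod B^3=d_0+Bd_1+B^2d_2$ in base $B$, and put
$$\operatorname{val}(d)=\begin{cases}d_0,&d_0\ne0,\\ \phi(d_1,d_2),&d_0=0,\ d_1d_2\ne0,\\ 1,&\text{otherwise.}\end{cases}$$

**Three functions of a real variable $D$.**

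- The function $\chi$ equals $1/\alpha$ on $(-\infty,1]$, equals $1$ on $[2,H/4]$, and equals $0$ on $[H/4+1,\infty)$. It is linear on the two remaining intervals.
- The function $f$ equals $4/\ell$ on the *timer zone* $K[1-\Delta-\ell,\,1-\Delta]$. It equals $\min(D+\theta,\Lambda)$ for $D\ge G$, and is zero elsewhere.
- For $D\le3$, let $g_0(D)=K/(1+\operatorname{val}(d)/P)$, where $d$ is the integer nearest to $D/\beta$. As an exception, $g_0=H$ on the *spike* $|D-\beta d^*|\le\alpha$. For $D>3$, let $g_0=\alpha\ell c_r^\pm$ on the *sampling zone* $K[1-x_r^\pm-\ell,\,1-x_r^\pm]$, and $g_0=0$ outside these zones. The function $g(D)$ is the average of $g_0$ over $[D-\epsilon,D+\epsilon]$.

The sampling zones lie inside $(0.29K,0.41K)$. For $D>3+\epsilon$ we have $g(D)\le\alpha/4$ and $f(D)+g(D)\le D+\theta$.

**The table.** Let $\mu=A(\boldsymbol p)$ and $a=\sum_m(-1)^mp_m\in(-1,1)$. Define
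$$\boldsymbol u=\frac{\boldsymbol q-\boldsymbol p}{A(\boldsymbol q)-A(\boldsymbol p)},\qquad \boldsymbol w=\tfrac14(-1,2,-1,0,\ldots,0).$$
Adding $\boldsymbol u$ to the law of a rating $R$ raises $\mathbb E R$ by one and preserves $\mathbb E(-1)^R$. Adding $\boldsymbol w$ does the reverse. Given $S$, put
$$D=\frac{S/n-\mu}{\lambda},\quad \sigma=(-1)^S,\quad b=a+\nu g(D),\quad \rho=\frac{(1-ab)^2}{\nu}\Big(\frac\sigma\kappa-\frac a{1-ab}\Big),$$
$$\boldsymbol F(S)=\boldsymbol p+\lambda\big[f(D)+\chi(D)\rho\big]\boldsymbol u+\big[\nu g(D)+\kappa\sigma\big]\boldsymbol w.\tag{2}$$
Uniformly in $S$,
$$\boldsymbol F(S)=\boldsymbol p+\frac{f(D)}{\Lambda}(\boldsymbol q-\boldsymbol p)+o(1).\tag{3}$$
The table is therefore admissible in Theorem 1. Its entries have $O(\log n)$ bits and are computable in logarithmic space.

### 4.3 Opinion Dynamics via a Delay Equation

Start from a stationary window and measure time in units of $n$ ratings. For $k=\lfloor nt\rfloor$, let $D(t)$ be the value of $D$ at $S_k$, and let $X(t)=(R_{k+1}-\mu)/\lambda$. Define
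$$z(t)=f(D(t))+\chi(D(t))\,g(D(t-1)),\qquad Z(t)=\int_{t-1}^tz.\tag{4}$$
Then $0\le z\le\Lambda$. We call the integral of $z$ over a set of times its *mass*.

To bound probabilities of rare events from below, we also consider perturbed chains.

**Definition 1.** *Put $T_0=nB^{N+1}$, $T_1=\exp(\eta^{3.5}V)$ and $T_2=\exp(\eta^{2.5}V)$. A* push *is a function $\psi$ that is constant on each $[k/n,(k+1)/n)$, with value determined by the ratings up to $R_k$. It vanishes outside $[4,T_0]$ and satisfies $|\psi|\le1/\alpha$ and $\int_{t-1}^t|\psi|\le\eta$. It acts by adding $\lambda\psi(k/n)\boldsymbol u$ to the law of $R_{k+1}$. Its* cost *is $\int\psi^2$.*

**Lemma 2.** *For an interval $I$, let $E(I)=|\int_I(X-z-\psi)|$. Under any push, the following hold simultaneously with probability $1-o(1)$.*

1. *If $|I|\le1$, then $E(I)\le\epsilon/2$ for $I\subset[2,T_0]$, and $E(I)\le\eta/2$ for $I\subset[2,T_2]$.*
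2. *If $\chi(D)=0$ on $I$, then $E(I)\le\theta|I|/2+1$ for $I\subset[2,T_0]$, and $E(I)\le\theta|I|/2+\delta^2\Lambda/8$ for $I\subset[2,T_1]$.*

We call such trajectories *typical*. Since $\int_{t-1}^tX=D(t)+O(\lambda^3)$, they satisfy
$$\Big|D(t)-Z(t)-\int_{t-1}^t\psi\Big|\le\epsilon\ \text{ on }[3,T_0],\qquad |D-Z|\le2\eta\ \text{ on }[3,T_2].\tag{5}$$

**Remark:** Users see only $D(t)$, yet by (4) and (5) the average evolves as if they also saw $D(t-1)$. That value was recorded in the frequency of even ratings among those now leaving the window.

### 4.4 Simulating the Register

**Definition 2.** *A* release *is a time $t\ge4$ with $D(t)\le3+\epsilon$ and $D>3+\epsilon$ on $[t-1,t)$. It is* clean *if $K(1-\ell^4)\le g(D(t+x))\le K$ for all $x\in[0,1]$ outside a set of measure at most $\eta$. A clean release* holds $\boldsymbol v$ *if $g(D(t+x))=K/(1+v_r/P)$ for all $r$ and all $x\in I_r$.*

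**Lemma 3.** *On a typical trajectory, let $t_0\le T_2-6$ be a clean release.*

1. *The next release $t_1$ lies in $t_0+3+[\Delta,\Delta+\ell]$, and $D\le2K$ on $[t_0,t_1]$. Moreover, $Z\le1/4$ on $[t_1+\ell,t_1+1]$, and $Z$ is constant on each $t_1+I_r$.*
2. *If $t_0$ holds $\boldsymbol v\ne\boldsymbol v^*$, then $t_1$ holds $\Phi(\boldsymbol v)$.*
3. *Suppose $t_0$ holds $\boldsymbol v^*$, $t_1+1\le T_0$, and $\psi=0$ on $[t_1-1,t_1+1]$. Then $Z\ge H/4-1$ at some time in $[t_1,t_1+2]$.*

**Remark:** A cycle has three rounds. In the first, $D$ traces a small staircase whose heights encode $\boldsymbol v$. In the second it rises to about $K$. In the third it falls, at speeds determined by $\boldsymbol v$. The times spent in the sampling zones during the fall become the steps of the next staircase. The rounding in $g_0$ removes the noise once per cycle.

### 4.5 From Simulation to the Limiting Opinion

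**Lemma 4.** *For a no-input, there is a push of cost $O(\eta^3)$ under which every typical trajectory with $D(4)\ge\delta\Lambda$ has $D\le2K$ on $[T_0,T_2/2]$.*

**Lemma 5.** *For a yes-input, there is a push of cost $O(\eta^4)$ under which every typical trajectory has $D>(1-\delta)\Lambda$ on $[T_0,T_1]$.*

**Remark:** The drift $\theta$ creates a trap near $\boldsymbol q$, whose depth is of order $\eta^3V$ on the logarithmic scale. A computation that never accepts is a deeper trap near $\boldsymbol p$. For a yes-input, Lemma 5 shows that no competing trap exists, even among windows that encode nothing.

## 5 RELATED WORK

Zhang *et al.* [2] identified assimilate-contrast effects in rating data. Xie *et al.* [1] introduced the recency model studied here and characterized its limit. The closest exact result is Pinsky's solution of the binary chain [3]. We know of no earlier hardness result for a chain driven only by a moving sum.

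Hardness is known for richer systems. Bhatnagar, Bogdanov and Mossel [4] proved PSPACE-hardness of testing convergence for chains specified by circuits. Chistikov *et al.* [5] did so for deterministic opinion diffusion on a network. Braverman, Rojas and Schneider [6] encoded computations in the invariant measure of a noisy interval map, and our use of a restarting computation follows theirs. At constant precision their space lower bound is logarithmic in the inverse noise level, so it grows only as the noise vanishes. Our instances involve no circuit or network, and their noise is constant. Reliable computation under small constant noise was achieved for cellular automata by Gács [7] and for Turing machines by Çapuni and Gács [8]. Those devices read individual cells, whereas our users see one sum.

Several ingredients have classical sources. Equation (4) with $g=0$ and $D=Z$ is an integrated form of the Cooke–Yorke equation [9]. Obtaining a drift from periodic modulation resembles transport by state-dependent diffusion [10]. Comparing the costs of entering and leaving a trap is the method of Freidlin and Wentzell [11] and of Ellison [12].

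## 6 CONCLUSION

With equally weighted recent ratings and an arbitrary response table, the limiting score has a closed form on two levels. On three or more levels, approximating it within a suitable constant is PSPACE-complete, even under constant noise. Unless P = PSPACE, the exponential linear system of [1] therefore has no polynomial-time replacement at that level of generality. Whether the problem becomes tractable for responses with a bounded Lipschitz constant remains open.

## SUPPLEMENT: PROOFS

### A. Proof of Proposition 1

Give weight $w_j$ to each window with $j$ high ratings. Every window has two predecessors. According to whether its newest rating is high or low, its balance equation has the form
$$w_{j+1}=w_j\varphi_j+w_{j+1}\varphi_{j+1}\quad\text{or}\quad w_j=w_j(1-\varphi_j)+w_{j+1}(1-\varphi_{j+1}).$$
Both reduce to $w_{j+1}(1-\varphi_{j+1})=w_j\varphi_j$, which holds. ∎

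### B. Proof of Lemma 1

Take a one-tape machine for the language. Choose $N$ so that the machine uses at most $N+1$ cells and halts within $2^N$ steps.

Reserve the symbol $B-1$ for acceptance. Every other symbol has two data fields, namely a tape letter and a counter bit. It also has control fields, namely a position modulo $N+1$, a machine state, a head position, a carry bit and a reset flag. The rule $\phi(v_0,v_N)$ takes the control from $v_N$ and advances the position. It treats the data of $v_0$ as the cell at that position, and outputs the updated data and control. A *sweep* processes positions $0,\ldots,N$.

A normal sweep increments the $(N+1)$-bit counter. It also performs a machine step whenever the position equals the head position. Moves off the tape are ignored, and a rejecting machine idles. When the counter overflows, the next sweep is a reset sweep, which writes the input, clears the counter and initializes the machine. The rule outputs $B-1$ if the machine accepts or either argument is $B-1$. Symbol 1 is an ordinary symbol whose control starts a reset sweep.

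Every orbit eventually produces $B-1$ or performs a full reset sweep. After a reset, the machine runs correctly to completion before the next overflow. Once $B-1$ appears, the orbit reaches $\boldsymbol v^*$. The orbit of $\boldsymbol 1$ begins with a reset, so for a no-input it never produces $B-1$. The table of $\phi$ is computable in logarithmic space. ∎

### C. Proof of Lemma 2

Let $\mathcal F_k$ be generated by the ratings up to $R_k$, and let $y_k=(-1)^{R_k}$. Write $D_k,\sigma_k,b_k,\rho_k$ for the values at $S_k$. By (2), at time $k/n$ the quantity $X-z-\psi$ is the sum of a martingale difference of size $O(1/\lambda)$ and the *reading error*
$$\chi(D_k)\big(\rho_k-g(D_{k-n})\big).$$
Rounding the endpoints of $I$ to multiples of $1/n$ changes $E(I)$ by $O(\lambda^3)$.

**The martingale.** By Azuma's inequality, its integral over $I$ exceeds $x$ in absolute value with probability at most $2\exp(-cVx^2/|I|)$, for a constant $c>0$. Also $(\theta|I|/2+x)^2/|I|\ge2\theta x$. The four bounds of the lemma, even with their right sides halved, thus have failure exponents of orders at least
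$$\epsilon^2V,\qquad \eta^2V,\qquad \theta V,\qquad \theta\Lambda V\asymp\eta^3V.$$
These dominate $\log(nT_0)$, $\log(nT_2)$, $\log(nT_0)$ and $\log(nT_1)$, respectively. A union bound over endpoints handles the martingale. It also proves part 2, where the reading error vanishes.

**The reading error.** Divide the steps into blocks of length $m=n\kappa^{18}$, and let $J=1/\kappa$. The functions $g$ and $\chi$ are $K^4$-Lipschitz, and $D$ moves by $O(1/(n\lambda))$ per step. Hence $g(D)$ and $\chi(D)$ vary by $O(\kappa^5)$ over $2m$ steps.

Fix a block. Let $b$ be the value of $b_k$ at $J$ steps before its start, and let $b'=a+\nu g'$ be the value $n$ steps before that. Both $|b|$ and $|b'|$ are at most $(1+|a|)/2<1$.

The vector $\boldsymbol u$ does not affect parity, so $\mathbb E[y_{k+1}\mid\mathcal F_k]=b_k+\kappa\sigma_k$ under every push. Since $\sigma_{k+1}=\sigma_ky_{k+1}y_{k+1-n}$,
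$$\mathbb E[\sigma_{k+1}\mid\mathcal F_k]=y_{k+1-n}(b_k\sigma_k+\kappa).$$
Put $Y_{i,j}=y_iy_{i-1}\cdots y_{i-j}$. Iterating $J$ times gives, for $k$ in the block,
$$\mathbb E[\sigma_k\mid\mathcal F_{k-J}]=\kappa\sum_{j<J}b^jY_{k-n,j}+O(\kappa^2).$$
Each factor of $Y_{k-n,j}$ has conditional mean $b'+O(\kappa)$ given its past. Therefore
$$\mathbb E[Y_{k-n,j}\mid\mathcal F_{k-n-J}]=(b')^{j+1}+O((j+1)\kappa)\qquad(j<J).$$

Split the block into residue classes modulo $J$ and apply Azuma's inequality to each. The block averages of $\sigma_k$ and of every $Y_{k-n,j}$ are then within $\kappa^2$ of the block averages of these conditional means, except with probability
$$O(J^2)\exp(-c\kappa^4m/J)=O(J^2)\exp(-cV/\kappa).$$
This permits a union bound over all blocks up to time $T_2$. Summing the geometric series, the block average of $\sigma_k$ is $\kappa b'/(1-bb')+O(\kappa^2)$. The block average of $\rho_k$ is consequently
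$$\frac{(1-ab)^2}{\nu}\Big(\frac{b'}{1-bb'}-\frac a{1-ab}\Big)+O(\kappa/\nu)=g'\,\frac{1-ab}{1-bb'}+O(\nu)=g'+O(\nu H^2).$$
So the reading error has block average $O(\nu H^2/\alpha)=o(\epsilon)$. The two incomplete blocks at the ends of $I$ contribute $O(\kappa^{18}/(\alpha\kappa\nu))=o(\epsilon)$. This proves part 1. ∎

### D. Proof of Lemma 3

We first record a fact about any release $t$. On $[t,t+1)$ we have $g(D(\cdot-1))\le\alpha/4$, and $Z(t)\le4$. Hence $D$ cannot reach the support of $f$ in this interval, and
$$z\le1/4\ \text{ on }[t,t+1),\qquad\text{with } z\le\alpha/4\text{ wherever }D\ge2.\tag{6}$$
Now shift time so that $t_0=0$.

**The rise.** By (6), the mass of $[0,1]$ is at most $1/4$. On $[1,2]$, as long as $D<G$, we have $f(D)\le4/\ell$, and $\chi(D)=1$ unless $D<2$. The times in $[1,2]$ with $D<2$ have total mass at most 3, because $Z(t)\ge\int_1^tz$. Cleanliness and $H\eta\le K\ell^4$ give
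$$Z(1+x)=\int_0^xg(D(u))\,du+O(1/\ell)=Kx+O(K\ell^4)\qquad(0\le x\le1).$$
In particular $D$ stays below $G$. Also $Z(1+x)\ge K(1-\ell^4)(x-\eta)\ge4$ for $x\ge2\eta$. Thus for $x\ge2\eta$, the value $g(D(1+x))$ is at most $\alpha/4$, and it vanishes outside $x\in[0.28,0.42]$.

**The fall.** On $[2,2+2\eta]$ we have $D>2$, so this interval has mass $O(H\eta)$. On the rest of $[2,3]$ we have $z\le4/\ell+1/4$. Both bounds hold as long as $D<G$, and they give
$$Z(2+x)=K(1-x)+O(K\ell^4)\qquad(0\le x\le1),$$
so again $D$ stays below $G$.

Up to errors $O(\ell^4)$ in the endpoints, $D(2+x)$ is therefore in the timer zone for $x\in[\Delta,\Delta+\ell]$. In the same sense, it is in sampling zone $(r,\pm)$ for $x\in[x_r^\pm,x_r^\pm+\ell]$. The mass of $[2+2\eta,3]$ has two parts. One is a *timer pulse* of height $4/\ell$ and mass $4+O(\ell^3)$. The other is a residue of mass at most $\alpha$ in $[2.28,2.42]$. In particular $D>3.5$ on $[1+2\eta,3+\Delta]$.

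**The next release.** From time 3 until one unit after the next release, $D(t-1)>3+\epsilon$. In this period $z\le1/4$, $Z=O(K\ell^4)$ and $f(D)=0$. Moreover $z$ vanishes except for one *sample* near each interval $3+[x_r^\pm,x_r^\pm+\ell]$.

As the timer pulse leaves the window, $Z$ falls with slope $-4/\ell$ from $4+O(\ell^3)$ to $O(\ell^3)$. So $t_1=3+\Delta+\ell/4+O(\ell^4)$. Then $Z$ decreases to zero by time 3.5. From that time until $t_1+1$, it is the accumulated mass of the samples. This is at most $1/4$, so $\chi(D)=1/\alpha$ there.

For $r\ge1$, the interval $t_1+I_{r-1}$ lies between samples $(r,-)$ and $(r,+)$. The intervals $t_1+I_N$ and $t_1+[3/4,1]$ come after all samples. This proves part 1.

**The new contents.** Suppose $t_0$ holds $\boldsymbol v$. For $x\in I_r$, we have $z(2+x)=0$ and $z(1+x)=K/(1+v_r/P)$. Thus $Z$ crosses both sampling zones of index $r$ at exactly this speed. By (5) and $\beta P=\ell^2$, sample $(r,\pm)$ has mass
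$$\ell c_r^\pm\cdot\ell(1+v_r/P)+O(1/K)=\beta c_r^\pm(P+v_r)+O(1/K).$$
After each sample, $Z$ is therefore within $O(N/K)\le\alpha/10$ of $\beta d$, where $d$ is the corresponding partial sum of the integers $c_r^\pm(P+v_r)$.

Since $B^3$ divides $P$, after sample $(r,-)$ with $r\ge1$ we have $d\equiv v_r+Bv_0\pmod{B^3}$. Hence $\operatorname{val}(d)=v_r$. After the last sample, $d\equiv Bv_0+B^2v_N$, and $\operatorname{val}(d)=\phi(v_0,v_N)$.

If $\boldsymbol v\ne\boldsymbol v^*$, every partial sum is at most $d^*-1$. As $\eta=o(\beta)$, the staircase avoids the spike, and $g(D)$ encodes $\Phi(\boldsymbol v)$ on the intervals $t_1+I_r$. The inequality defining cleanliness can fail only when $D>3-\epsilon$ or $|D-\beta d^*|\le2\alpha$. Since $\beta d^*\ge\ell^2$, this happens only during the fall of slope $-4/\ell$, for a total time $O(\eta\ell)$. This proves part 2.

In part 3 the final sum is $d^*$, and $|D-Z|\le\epsilon$ on $[t_1,t_1+1]$. So $g(D)=H$ on $t_1+[3/4,1]$. One unit later, either $D>H/4$ at some time, or $z\ge H$ for a quarter of a unit. Either case gives the claim. ∎

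### E. Tools for Lemmas 4 and 5

We describe pushes on typical trajectories. On other trajectories, a push is switched off before it would violate Definition 1 or its cost bound. Switching times are rounded up to multiples of $1/n$, which causes negligible errors $O(\lambda^3)$.

**Kicks.** A *kick of size $c$ at time $t$* is the push $2c/\tau$ on $[t,t+\tau/2)$. It contributes $c$ to the integral in (5) throughout $[t+\tau/2,t+1]$. For $|c|\le\alpha^{3/4}$, its cost is $O(\sqrt\alpha)=O(\eta^4)$.

**Median property.** *If $Z(t)\ge2x$, then $Z\ge x$ on a unit interval containing $t$.* To see this, let $s$ split the mass of $[t-1,t]$ equally. Every window ending in $[s,s+1]$ contains one of the two halves.

**A weighted average.** Let $W(t)=\int_0^1(1-s)X(t-s)\,ds$. Lemma 2 shows that $W(t)$ is within $2\eta$ of $\int_0^1(1-s)z(t-s)\,ds$. Hence $-1\le W\le D+1$. Since $W'=X-D+O(\lambda^3)$, for $I=[t,t']$ we have
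$$\Big|W(t')-W(t)-\int_I(z-D+\psi)\Big|\le E(I)+O(\lambda^3|I|).\tag{7}$$

**Descent.** Suppose $D>3+\epsilon$ on $[t-1,t')$, $\psi=-3\epsilon$ on $I=[t,t']$, and $t'\le T_0$. Then
$$\int_Iz\le\int_I(f+g)(D)+1\le\int_I(D+\theta)+1.$$
By (7),
$$W(t')\le W(t)+2-\epsilon(t'-t).\tag{8}$$
If $W(t)\le H$, such a push lasts $O(H/\epsilon)$ units and costs $O(\epsilon H)=o(\eta^4)$.

### F. Proof of Lemma 4

**Leaving the high region.** By the median property, at some time in $[4,5]$ we have had $D\ge\delta\Lambda/3$ for a full unit. At that time $W\ge\delta\Lambda/7$.

Apply $\psi=-2\theta$ until $W\le H$. Meanwhile $D\ge H-1$, so $\chi(D)=0$ and $z\le D+\theta$. By (7) and part 2 of Lemma 2, this takes $O(\Lambda/\theta)=o(n)$ units. Its cost is $O(\theta\Lambda)=O(\eta^3)$.

Next apply $\psi=-3\epsilon$ until the first time $s$ with $D(s)<G$. The descent bound (8) controls the duration and cost. At time $s$, stop this push and apply a kick of size $-\alpha$.

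**Emptying the window.** On $[s-1,s)$ we have $z\ge G$ and $g(D)=0$. On $[s,s+1)$, therefore,
$$z=f(D),\qquad Z'\le f(D)-G\le(D+\theta-G)^+.$$
Here $D\le Z+\epsilon$ and $Z(s)\le G+4\epsilon$. Gronwall's inequality gives $Z\le G+O(\epsilon)$. The kick then keeps $D<G$ on $[s+\tau,s+1]$.

On the other hand, $Z(t)\ge G(s+1-t)$ on $[s,s+1]$. So the timer and sampling zones are not reached before $s+1-2\ell^9$. The mass of $[s+\tau,s+1]$ is thus at most $8\ell^8$, and $Z(s+1)\le2G\tau+8\ell^8=o(K)$.

Let $t^*$ be the first release after $s$. The lower bound on $Z$ gives $t^*\ge s+1-4/G$. On $[s+1,t^*+1)$ we have $z\le1/4$ and $D=o(K)$. There $z(t)$ can be nonzero only if $t-1\in[s+1-2\ell^9,s+1]$. Hence $Z\le9\ell^8=o(\beta)$ on $[s+1+\tau,t^*+1]$, and in particular $t^*\le s+1+\tau$.

It follows that $|D|<\beta/4$ on $[t^*+\eta,t^*+1]$. Since $\operatorname{val}(0)=1$, the release $t^*<T_0$ holds $\boldsymbol 1$. The orbit of $\boldsymbol 1$ avoids $\boldsymbol v^*$, so repeated use of Lemma 3 gives $D\le2K$ up to time $T_2/2$. ∎

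### G. Proof of Lemma 5

**Step 1: reaching $Z\ge10$.** Call a time $t$ *ready* if
$$Z(t)\le3+2\alpha\quad\text{and}\quad\int_t^{t+\tau}g(D(u-1))\,du\le\alpha.$$
This is determined by the history up to $t$. We claim that, without any push, a ready time or a time with $Z\ge10$ occurs within $O(H/\alpha^2)$ units after time 4.

Suppose not. For $t\ge5$ we then have $g(D(t-1))\le z(t)\le H/\alpha$. Moreover, $z(t)=0$ whenever $Z(t-1)>3+\alpha$. Call an interval $L$ *blocked* if $Z>3+\alpha$ on both $L$ and $L+1$.

The mass of $[5,8]$ is below 30. So some interval $I\subset[5,6]$ of length $\tau$ has total mass at most $\alpha$ on $I$, $I+1$ and $I+2$. The left endpoints of $I+1$ and $I+2$ are not ready, so $Z>3+2\alpha$ at both. On each of these two intervals $Z$ decreases by at most $\alpha$. Hence $I+1$ is blocked.

If $L$ is blocked and $|L|\ge\tau$, then $z=0$ on $L+1$ and $L+2$. Thus $Z$ is constant on $L+2$. The constant exceeds $3+2\alpha$, because the left endpoint is not ready. The same reasoning then applies to $L+3$. Since $Z$ is $(H/\alpha)$-Lipschitz, the interval $L+2$ remains blocked when enlarged by $\alpha^2/H$ on each side.

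After $O(H/\alpha^2)$ repetitions we obtain a blocked interval $L$ of length at least one. Then $Z=0$ at the right endpoint of $L+1$, a contradiction. This proves the claim.

If a ready time $t$ comes first, apply a kick of size $-4\alpha$. Whenever $2\le D\le K/2$ we have $z=g(D(\cdot-1))$, so $Z\le3+3\alpha$ on $[t,t+\tau]$. Hence $D\le3-\epsilon$ and $g(D)\ge K/2$ on $[t+\tau/2,t+\tau]$. One unit later, either $D>H/4$ at some time, or a mass of at least $K\tau/4>10$ arrives. In both cases $Z$ reaches 10.

**Step 2: reaching a release.** By the median property, we may wait until $D>4$ has held for a full unit. If $W\ge2G$ at that time, go to Step 5. Otherwise apply $\psi=-3\epsilon$ until $D\le3+\epsilon$. By (8) this happens at cost $o(\eta^4)$. It gives a release $t$ with $Z(t)\le3+5\epsilon$.

**Step 3: making a release hold a register state.** By (6), $Z\le3+\alpha$ on $[t,t+1]$. A kick of size $-2\alpha$ at $t$ ensures $D\le3-\epsilon$ on $[t+\tau,t+1]$.

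Let $s\le t+1$ be the first time after $t$ with $Z(s)\le1/2$. It exists by (6). Before $s$, the value $D$ is well above the spike. On $[s,t+1]$ we have $Z\le3/4$, so $f(D)=0$ and $\chi(D)=1/\alpha$. By (4), the function $Z$ on $[s,t+1]$ is therefore known at time $s$, and a further kick does not change it.

Let $\mathcal J$ be the $5\alpha$-neighborhood of the jumps of $g_0$ in $[-1,1]$. It contains the spike and has measure $O(\alpha/\beta)$. By Fubini's theorem, there is $c\in[0,\alpha^{3/4}]$ such that $Z+c\in\mathcal J$ for a total time $O(\alpha^{1/4}/\beta)=o(\eta)$ in $[s,t+1]$.

Apply a kick of size $c$ at $s$. On $[s+\tau,t+1]$ we have $|D-Z-c|\le3\alpha$. So $g(D)=g_0(Z+c)$ whenever $Z+c\notin\mathcal J$, and the release $t$ is clean.

Repeat this procedure at the next release $t_1$, which exists by Lemma 3. Now $s\le t_1+\ell$, and $Z$ is constant on each $t_1+I_r$. These intervals are longer than $\eta$, so $Z+c\notin\mathcal J$ on all of them. Hence $t_1$ holds some $\boldsymbol v$.

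**Step 4: running the register.** Apply no push. By Lemmas 1 and 3, a release holds $\boldsymbol v^*$ within $B^{N+1}$ cycles, after which $Z$ reaches $H/4-1$. By the median property, $D\ge12G$ on a unit interval. There $z\ge12G$, so $W\ge2G$ at its end.

**Step 5: climbing and staying.** Since $z\le\Lambda$, the inequality $D>\Lambda-\theta$ implies $W>\Lambda/2-2$. Also $W\ge G+1$ implies $D\ge G$. Thus
$$G+1\le W\le\Lambda/2-2\quad\Longrightarrow\quad z\ge D+\theta.$$

Starting from $W\ge2G$, apply $\psi=3\epsilon$ until $W\ge H$. By (7), this takes $O(H/\epsilon)$ units and costs $o(\eta^4)$. Then stop pushing.

While $H-2\le W\le\Lambda/2-2$, we have $\chi(D)=0$. By (7) and part 2 of Lemma 2, $W$ gains at least $\theta|I|/3-1$ over any such interval $I$ before $T_0$. So $W$ reaches $\Lambda/2-2$ within $O(\Lambda/\theta)$ further units. All five steps together take $O(B^{N+1}+\Lambda/\theta)=o(T_0)$ units and cost $O(\eta^4)$.

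Now apply the second bound in part 2 of Lemma 2 to each later excursion of $W$ below $\Lambda/2-2$. Up to time $T_1$, it gives
$$W\ge\Lambda/2-2-\delta^2\Lambda/8.$$
Put $x=1-Z(t)/\Lambda$. Since $0\le z\le\Lambda$,
$$\int_0^1(1-s)\big(\Lambda-z(t-s)\big)\,ds\ge\Lambda x^2/2.$$
Hence $x\le\delta/2+o(1)$, and $D>(1-\delta)\Lambda$ on $[T_0,T_1]$. ∎

### H. Proof of Theorem 1

**Membership.** The stationary distribution solves a nonsingular linear system of dimension $M^n$ whose entries are computable in polynomial time. An integer matrix of total description length $L$ can be inverted in space $O(\log^2L)$; see [6, Section 2.2]. So (1) can be evaluated in polynomial space.

**Hardness.** Apply Lemma 1 and form the table (2). Let $\mathbb P$ be the law of the stationary chain, and let $\mathbb Q$ be its law under a push of cost at most $C_0$.

The entries of the table are bounded below by a constant. Each step therefore contributes $O(\lambda^2\psi^2)$ to the relative entropy, and $\mathrm{KL}(\mathbb Q\|\mathbb P)=O(C_0V)$. By the data-processing inequality, every event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge\delta/2$ satisfies
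$$\mathbb P(\mathcal E)\ge\exp\big(-O(C_0V+1)\big).\tag{9}$$

For a set $U\subset\mathbb R$ and $T\ge2T_0$, consider
$$\mathcal E=\{D(4)\notin U,\ \ D(t)\in U\text{ for all }t\in[T_0,T]\}.$$
Its time shifts by $0,T_0,\ldots,(\lfloor T/T_0\rfloor-1)T_0$ are pairwise disjoint. By stationarity,
$$\mathbb P(\mathcal E)\le2T_0/T.\tag{10}$$

For a no-input, take $U=(-\infty,\delta\Lambda)$ and $T=T_2/2$. Suppose $\mathbb P(D(4)\notin U)>\delta$. Pushes vanish before time 4, so Lemmas 2 and 4 give $\mathbb Q(\mathcal E)\ge\delta/2$ with $C_0=O(\eta^3)$. Then (9) contradicts (10), because $\log(T/T_0)\sim\eta^{2.5}V$. Hence $D<\delta\Lambda$ with stationary probability at least $1-\delta$.

For a yes-input, take $U=((1-\delta)\Lambda,\infty)$ and $T=T_1$. Lemma 5 gives $C_0=O(\eta^4)$, while $\log(T/T_0)\sim\eta^{3.5}V$. The same argument shows that $D>(1-\delta)\Lambda$ with stationary probability at least $1-\delta$.

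Thus $\mathbb Ef(D)/\Lambda$ is at most $2\delta+o(1)$ for a no-input, and at least $1-2\delta$ for a yes-input. Take $\delta=\gamma/5$. By (1) and (3), $\boldsymbol h_\infty$ is within $\gamma$ of $\boldsymbol p$ in the first case and of $\boldsymbol q$ in the second. ∎

### I. Proof of Corollary 1

For part 1, mix the point masses at 1 and at $M$ with the same small rational multiple of the uniform distribution. This gives $\boldsymbol p$ and $\boldsymbol q$. They have equal even mass because $M$ is odd. Apply Theorem 1 with $\gamma$ small.

For part 2, let $\boldsymbol p$ be uniform, and obtain $\boldsymbol q$ by moving mass $s/(2M)$ from level 1 to level 3. Take $\gamma=s/(4M^2)$. Every admissible table satisfies $\boldsymbol F\ge(1-s)\boldsymbol p$, so the realization in Section 2.2 applies. The limiting scores in the two cases differ by at least $s/M-2M\gamma=s/(2M)$, which exceeds twice the allowed error.

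For part 3, the space hierarchy theorem gives a language decidable in space $O(L^2)$ but not in space $O(L)$, where $L$ is the input length. Our reduction uses logarithmic space and has $n\le L^{C}$ for a constant $C$ and all large $L$. An algorithm with work space $O(n^{1/C})$ would decide this language in space $O(L)$, a contradiction. ∎
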